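# EXACT EXPONENTIAL BOUNDS FOR THE MAXIMUM OF A JOINTLY SUBGAUSSIAN RANDOM FIELD VIA THE WILLS FUNCTIONAL

Claude

*Autonomous unpublished manuscript*

For every finite set $T\subset\mathbb R^d$ there is a measure $m$ such that $\max_T e^{L}\le\int e^L\,dm$ whenever $L(\theta)+|\theta|^2/2$ is convex. Its mass is the Wills functional of $7T$, and no such measure has mass below the Wills functional of $T$. This extends the subgaussian comparison theorem to exponential moments with no loss in the exponent. For jointly subgaussian fields indexed by unit vectors, we bound the largest possible tail of the maximum from both sides by Wills functionals, at all levels above seven times the Gaussian width. We also prove the Borell–TIS bound $e^{-x^2/2}$ for all subgaussian vectors after a shift by a multiple of the Gaussian width. The best multiple equals the best constant in Talagrand's comparison theorem.

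*Key words:* Majorizing measures, subgaussian fields, Wills functional, tail of the maximum, semiconvex functions, mutual information.

*Mathematics Subject Classification (2020):* primary 60E15; secondary 60G15, 60G70, 94A17.

## 1. Introduction. Notations. Statement of problem

Let $T\subset\mathbb R^d$ be finite, let $X$ be a centered random vector, and put
$$\xi(t)=\langle t,X\rangle,\qquad Q(u)=\mathbf P\big(\max_{t\in T}\xi(t)\ge u\big).$$
Every centered field on a finite set has this form. The constants in our theorems do not depend on $d$ or $|T|$, so the moment and tail bounds pass to separable fields by monotone convergence.

For $\Phi:\mathbb R^d\to[0,\infty)$ with $\Phi(0)=0$, we write $X\in B(\Phi)$ if
$$\mathbf E\,e^{\langle\theta,X\rangle}\le e^{\Phi(\theta)}\quad\text{for all }\theta\in\mathbb R^d.\tag{1}$$
Then $\mathbf P(\xi(t)\ge u)\le e^{-\phi^*(u)}$ for each $t$, where
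$$\phi(\lambda)=\max_{t\in T}\Phi(\lambda t),\qquad \phi^*(u)=\sup_{\lambda\ge0}(\lambda u-\phi(\lambda)).$$

If (1) holds with $\Phi(\theta)=|\theta|^2/2$, we call $X$ *subgaussian* and $\xi$ *jointly subgaussian*. We call $\Phi$ *smooth* if $\Phi$ and $|\theta|^2/2-\Phi$ are both convex. The cumulant function of $X$ is smooth when every exponential tilt of $X$ has covariance at most the identity, for instance when the coordinates are independent and lie in $[-1,1]$. When $\Phi$ is the cumulant function, $\phi$ is the *natural function* of the field in the sense of [12].

Ostrovsky and Rogover [12] estimate $Q(u)$ by $e^{-\phi^*(u)}$ times a covering number, whose radius is chosen by generic chaining. They use only single values and increments of the field.

**We ask what the true factor in front of $e^{-\phi^*(u)}$ is when all linear combinations of the field are controlled, and whether a single majorizing measure produces it.**

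Let $G$ be a standard Gaussian vector. For $\lambda\ge0$ and $a:T\to\mathbb R$ put
$$w(T)=\mathbf E\max_{t\in T}\langle t,G\rangle,\qquad W(\lambda T,a)=\mathbf E\max_{t\in T}\exp\Big(\lambda\langle t,G\rangle-\frac{\lambda^2|t|^2}2+a(t)\Big).$$
Here $w(T)$ is the Gaussian width, and $W(T)=W(T,0)$ is the Wills functional in its Gaussian form [21]. We prove that every subgaussian $X$ satisfies
$$\mathbf E\max_{t\in T}\exp\Big(\langle t,X\rangle-\frac{|t|^2}2+a(t)\Big)\le W(7T,a).\tag{2}$$
This follows from a deterministic majorizing measure theorem (Theorem 1), which also covers every smooth $\Phi$. If $T$ lies on the unit sphere and $u\ge7w(T)$, $u>0$, the answer to our question is
$$\tfrac1{22}\,W(uT/4)\,e^{-u^2/2}\ \le\ \sup_{X\text{ subgaussian}}Q(u)\ \le\ W(7uT)\,e^{-u^2/2}.\tag{3}$$

Talagrand's comparison theorem [18, Theorem 2.10.11] states that $\mathbf E\max_T\xi\le Kw(T)$ for subgaussian $X$, with $K$ absolute. Let $K_*$ be the least such $K$. Van Handel [20], building on Liu [9], strengthened this to domination of $X$ by $KG$ in the convex order. A short proof is in [17], and explicit constants are in [23]. These results give $Q(K(w(T)+\sigma x))\le Ce^{-x^2/2}$, where $\sigma=\max_T|t|$. They lose the exponent, because a single random sign already forces $K\ge\sqrt{\pi/2}$.

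Inequality (2) contains the convex domination: replace $(T,a)$ by $(\varepsilon T,\varepsilon a)$ and differentiate at $\varepsilon=0$. Theorem 4 removes the constant from the deviation term:
$$Q(K_*w(T)+\sigma x)\le e^{-x^2/2},\qquad x\ge0,\ \sigma>0.\tag{4}$$

The exact exponent was known for Gaussian vectors [4], [19] and for Euclidean norms of subgaussian vectors [7]. Augeri [1] bounded the analogue of the left side of (2) for independent signs in terms of the Rademacher width. Mourtada [11] determined $\log W(T)$ up to a constant factor by covering numbers and local widths. That precision does not suffice for (2): since $W(\lambda T)\le|T|$, a power of $W$ cannot be absorbed into a dilation. To our knowledge (2)–(4) are new.

Our hypothesis is stronger than that of [12], and Example C shows that smoothness cannot be omitted. We do not determine the numerical value of $K_*$ or the best dilation in Theorem 1. The latter lies between $2$ and $7$.

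## 2. Auxiliary facts

**1.** The function $\lambda\mapsto W(\lambda T)$ equals $1$ at zero. It is nondecreasing, because a maximum of exponential Brownian martingales is a submartingale. Moreover,
$$\log W(T,a)\le\mathbf E\max_{t\in T}\big(\langle t,G\rangle+a(t)\big).\tag{5}$$
For $a=0$ this is McMullen's inequality [10], [21]. In general it follows from the inequality
$$\log\mathbf E\exp\inf_y\big(f(y)+|G-y|^2/2\big)\le\mathbf Ef(G)$$
of [3], applied to $f=\max_t(\langle t,\cdot\rangle+a(t))$.

**2.** Call $L:\mathbb R^d\to\mathbb R$ *semiconvex* if $L(\theta)+|\theta|^2/2$ is convex. We write $D(\cdot\|\cdot)$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information.

Let $k$ and $m$ be probability measures, where $k$ has mean $t$ and finite variance. Every semiconvex $L$ satisfies
$$L(t)\le\frac12\int|\theta-t|^2\,k(d\theta)+D(k\|m)+\log\int e^L\,dm.\tag{6}$$
Indeed, Jensen's inequality gives $L(t)\le\int L\,dk+\frac12\int|\theta-t|^2dk$, and the Gibbs variational inequality bounds $\int L\,dk$. With Gaussian $k$ and $m$, this argument appears in [8].

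**3.** Let $\tau$ be a random point of $T$ with law $\pi$, and let $\beta$ be an independent standard Brownian motion in $\mathbb R^d$. Put
$$Y_s=s\tau+\beta_s,\qquad\tau_s=\mathbf E(\tau\mid Y_v,\ v\le s),\qquad M(s)=\mathbf E|\tau-\tau_s|^2.$$
The endpoint $Y_s$ is a sufficient statistic for $\tau$, and the I-MMSE formula [5] states that
$$\mathcal I(s):=I(\tau;(Y_v)_{v\le s})=I(\tau;Y_s)=\frac12\int_0^sM(v)\,dv.\tag{7}$$
The point of $T$ nearest to $Y_s/s$ differs from $\tau$ with exponentially small probability, so $M$ decays exponentially. If $\pi$ is not a point mass, then $M(s)>0$ for all $s$.

In the next two proofs, $G$ is independent of $\tau$ and has law $\gamma$, and
$$Y=K\tau+G,\qquad p_t(y)=e^{K\langle t,y\rangle-K^2|t|^2/2},\qquad p=\sum_t\pi(t)p_t .$$
Thus $\mathcal I(K^2)=\mathbf E\log(p_\tau(Y)/p(Y))$.

The first lemma adapts the representation of the Gaussian width by an integrated estimation error [13], [22]. Gaussian observations are applied to the comparison theorem in [23].

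**Lemma 1.** *For every $K>0$,*
$$\log W(KT,a)\ge\mathbf Ea(\tau)+\mathcal I(K^2)+\frac K4\int_{K^2}^\infty\frac{M(s)}{\sqrt s}\,ds.$$

**Proof.** We have $W(KT,a)=\mathbf E\big[\max_te^{a(t)}p_t(Y)/p(Y)\big]$. Jensen's inequality gives
$$\log W(KT,a)\ge\mathcal I(K^2)+K\,\mathbf Eg(K),$$
where
$$g(r)=\max_{t\in T}\Big(\frac{a(t)}K+\langle t-\tau,G\rangle-\frac r2|t-\tau|^2\Big).$$
Let $\hat t_r$ be the first maximizer in a fixed ordering of $T$. Up to a term free of $t$, the expression in brackets is $a(t)/K+\langle t,r\tau+G\rangle-r|t|^2/2$. So $\hat t_r$ is a function of $r\tau+G$, and $\mathbf E|\hat t_r-\tau|^2\ge M(r^2)$.

The function $g$ is piecewise affine with slope $-|\hat t_r-\tau|^2/2$, and it equals $a(\tau)/K$ for large $r$. Hence
$$K\,\mathbf Eg(K)\ge\mathbf Ea(\tau)+\frac K2\int_K^\infty M(r^2)\,dr.$$
Substitute $s=r^2$. $\square$

**Lemma 2** (Haussler and Opper [6]). *Put $H_K(t)=\sum_v\pi(v)e^{-K^2|t-v|^2/8}$. Then*
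$$-\mathbf E\log H_K(\tau)\le\mathcal I(K^2).$$

**Proof.** Let $f=\sum_v\pi(v)\sqrt{p_v}$, so that $H_K(t)=\int f\sqrt{p_t}\,d\gamma$. In the identity
$$\frac{p(Y)}{p_\tau(Y)H_K(\tau)}=\frac{p(Y)}{f(Y)\sqrt{p_\tau(Y)}}\cdot\frac{f(Y)}{H_K(\tau)\sqrt{p_\tau(Y)}}$$
each factor on the right has mean one. By Jensen's inequality, the logarithm of the left side has nonpositive mean. $\square$

To use (6) we need unbiased estimators of $\tau$. We obtain one by random truncation, a device from simulation [15].

**Lemma 3.** *Put $J=\int_{16}^\infty M(s)s^{-1/2}ds$. There is a random vector $Z$ with*
$$\mathbf E(Z\mid\tau)=\tau,\qquad\mathbf E|Z-\tau|^2=J/8,\qquad I(\tau;Z)\le\mathcal I(16)+2J.$$

**Proof.** Let $\ell(s)=\max(1,\sqrt s/4)$. Take $R$ independent of $(\tau,\beta)$ with $\mathbf P(R>s)=1/\ell(s)$. Its density is $\ell'/\ell^2$. Define
$$Z=\ell(R)\tau_R-\int_0^R\ell'(s)\tau_s\,ds.$$
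With $\varepsilon_s=\tau_s-\tau$ we have $Z-\tau=\ell(R)\varepsilon_R-\int_0^R\ell'(s)\varepsilon_s\,ds$. Given $(\tau,\beta)$, each of these two terms has mean $\int_0^\infty(\ell'/\ell)\,\varepsilon_s\,ds$. The integrals converge absolutely by the decay of $M$. This proves unbiasedness.

Orthogonality of conditional expectations gives $\mathbf E\langle\varepsilon_s,\varepsilon_v\rangle=M(\max(s,v))$. Therefore
$$\mathbf E\big(|Z-\tau|^2\mid R=r\big)=\big(2\ell(r)-\ell(r)^2\big)M(r)+2\int_0^r\ell'(\ell-1)M\,ds.$$
Averaging over $R$, we get
$$\mathbf E|Z-\tau|^2=\int_0^\infty\ell'M\Big(\frac2\ell-1+\frac{2(\ell-1)}\ell\Big)ds=\int_0^\infty\ell'M\,ds=\frac J8.$$

Finally, $Z$ is a function of $R$ and $(Y_v)_{v\le R}$. By (7),
$$I(\tau;Z)\le\mathbf E\,\mathcal I(R)=\frac12\int_0^\infty\frac M\ell\,ds=\mathcal I(16)+2J.\qquad\square$$

The last lemma will supply examples.

**Lemma 4.** *Let $\mu$ be a positive measure with $\int e^{\langle\theta,x\rangle}\mu(dx)\le e^{|\theta|^2/2}$ for all $\theta$, and let $\check\mu$ be its reflection in the origin. Then*
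$$\tfrac18(\mu+\check\mu)+\big(1-\tfrac14\mu(\mathbb R^d)\big)\delta_0$$
*is the law of a subgaussian vector.*

**Proof.** Taking $\theta=0$ shows that this is a probability measure. Its Laplace transform is $1+\frac14\int(\cosh\langle\theta,x\rangle-1)\,d\mu$. For $|\theta|\ge1$ this is at most $1+\frac14e^{|\theta|^2/2}\le e^{|\theta|^2/2}$. For $|\theta|\le1$, use $\cosh(ry)-1\le r^2\cosh y$, valid for $0\le r\le1$. It gives the bound $1+\frac14\sqrt e\,|\theta|^2\le e^{|\theta|^2/2}$. $\square$

## 3. Main results

**Theorem 1.** *Let $T\subset\mathbb R^d$ be finite and $a:T\to\mathbb R$. There is a positive measure $m$ on $\mathbb R^d$ of mass $W(7T,a)$ such that*
$$\max_{t\in T}e^{L(t)+a(t)}\le\int e^{L}\,dm\quad\text{for every semiconvex }L.\tag{8}$$
*Every positive measure satisfying (8) has mass at least $W(T,a)$.*

**Proof.** For the last assertion, take $L(\theta)=\langle\theta,G\rangle-|\theta|^2/2$ in (8) and take expectations.

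Existence is trivial when $|T|=1$, so let $|T|\ge2$. In Steps 1–3 we show that for every law $\pi$ of $\tau$ there is a random vector $\Theta$ with
$$\mathbf E(\Theta\mid\tau)=\tau,\qquad I(\tau;\Theta)+\tfrac12\mathbf E|\Theta-\tau|^2<\log W(7T,a)-\mathbf Ea(\tau).\tag{9}$$
If $\pi$ is a point mass, take $\Theta=\tau$ and note that $W(7T,a)>\max_te^{a(t)}$. Assume now that it is not.

**Step 1. A biased estimator.** Take $Z$ from Lemma 3 and put $\rho^2=\mathbf E|Z-\tau|^2=J/8$. Given $\tau=t$, draw $V\in T$ independently of $Z$ from the law
$$q_t(v)=\pi(v)\,e^{-2|t-v|^2}/H_4(t).$$
Put $\Delta=\mathbf E|V-\tau|^2$. By Lemma 2,
$$I(\tau;V)\le\mathbf ED(q_\tau\|\pi)=-2\Delta-\mathbf E\log H_4(\tau)\le\mathcal I(16)-2\Delta.\tag{10}$$

**Step 2. The information that $V$ adds to $Z$.** Given $Z$, let $\tau'$ have the conditional law of $\tau$ and be independent of $(\tau,V)$. The law of $V$ given $Z$ is $\mathbf E(q_{\tau'}\mid Z)$. Jensen's inequality therefore gives
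$$I(\tau;V\mid Z)\le\mathbf E\big[\log q_\tau(V)-\log q_{\tau'}(V)\big].$$
On the support of $\pi$, $\log q_t(v)$ is the sum of $4\langle t,v\rangle$, a function of $t$ and a function of $v$. Since $\tau$ and $\tau'$ have the same law, only the first term contributes.

Let $\bar\tau=\mathbf E(\tau\mid Z)$, so that $\mathbf E|\tau-\bar\tau|^2\le\rho^2$. Then
$$\begin{aligned}I(\tau;V\mid Z)&\le4\,\mathbf E\langle\tau-\bar\tau,V\rangle=4\,\mathbf E|\tau-\bar\tau|^2+4\,\mathbf E\langle\tau-\bar\tau,V-\tau\rangle\\&\le4\rho^2+4\rho\sqrt\Delta\le8\rho^2+\Delta.\end{aligned}\tag{11}$$

**Step 3. Reflection.** Toss an independent fair coin, and put $\Theta=V$ or $\Theta=2Z-V$ according to the result. This removes the bias of $V$ while using $Z$ only half of the time. We have $\mathbf E(\Theta\mid\tau)=\tau$ and
$$\mathbf E|\Theta-\tau|^2=\rho^2+\mathbf E|V-Z|^2=2\rho^2+\Delta,$$
because $Z$ is unbiased and conditionally independent of $V$.

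Reveal the coin and use the chain rule with (10) and (11):
$$\begin{aligned}I(\tau;\Theta)&\le\tfrac12I(\tau;V)+\tfrac12\big(I(\tau;Z)+I(\tau;V\mid Z)\big)\\&\le\mathcal I(16)+J+4\rho^2-\tfrac12\Delta.\end{aligned}$$
The terms with $\Delta$ cancel in the sum, leaving
$$I(\tau;\Theta)+\tfrac12\mathbf E|\Theta-\tau|^2\le\mathcal I(16)+\frac{13}8\int_{16}^\infty\frac{M(s)}{\sqrt s}\,ds.$$
For $16\le s\le49$ we have $13/(8\sqrt s)<1/2$, and also $13/8<7/4$. By (7), the right side is strictly less than
$$\mathcal I(49)+\frac74\int_{49}^\infty\frac{M(s)}{\sqrt s}\,ds.$$
Lemma 1 with $K=7$ now gives (9).

**Step 4. One measure for all points.** Let $\mathcal C$ be the set of $c\in\mathbb R^T$ for which some probability measure $m_0$ satisfies
$$L(t)\le c_t+\log\int e^L\,dm_0\quad\text{for all }t\in T\text{ and all semiconvex }L.$$
This set is nonempty, as the uniform law on $T$ shows. It is convex by concavity of the logarithm, and it is stable under increasing coordinates. It suffices to show that it contains the vector $c^*_t=\log W(7T,a)-a(t)$, for then $m=W(7T,a)\,m_0$ satisfies (8).

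Suppose that $c^*\notin\mathcal C$. Separation gives a probability vector $\pi$ with
$$\sum_t\pi(t)c_t\ge\sum_t\pi(t)c_t^*\quad\text{for all }c\in\mathcal C.\tag{12}$$
Take $\Theta$ from (9). Let $k$ be its law and $k_t$ its law given $\tau=t$. Let $m_0$ be $(1-\varepsilon)k$ plus $\varepsilon$ times the uniform law on $T$. By (6), $\mathcal C$ contains the vector with coordinates
$$c_t=D(k_t\|k)+\frac12\int|\theta-t|^2\,dk_t-\log(1-\varepsilon)\quad\text{if }\pi(t)>0,$$
and $c_t=\log(|T|/\varepsilon)$ otherwise. For small $\varepsilon$, (9) shows that this vector violates (12). $\square$

**Theorem 2.** *Let $T$ be finite, and let $L$ be a random field on $\mathbb R^d$ with semiconvex paths. Then*
$$\mathbf E\max_{t\in T}e^{L(t)+a(t)}\le W(7T,a)\,\sup_{\theta\in\mathbb R^d}\mathbf E\,e^{L(\theta)}.\tag{13}$$
*In particular, (2) holds for subgaussian $X$. If $X\in B(\Phi)$ with $\Phi$ smooth, then*
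$$Q(u)\le W(7\lambda T)\,e^{\phi(\lambda)-\lambda u}\quad\text{for all }\lambda>0.\tag{14}$$

**Proof.** The paths are continuous, so $L$ is jointly measurable. Taking expectations in (8) gives (13). The field $L(\theta)=\langle\theta,X\rangle-\Phi(\theta)$ is semiconvex and satisfies $\mathbf Ee^{L(\theta)}\le1$. The quadratic $\Phi$ gives (2). Applying (13) to $\lambda T$ and using Markov's inequality gives (14). $\square$

To compare with [12], let $N(T,\delta)$ be the covering number of $T$, and let $w_\delta$ be the largest Gaussian width of a $\delta$-ball of $T$. The functional $W$ is subadditive under unions. If the supremum defining $\phi^*(u)$ is attained at $\lambda>0$, then (5) and (14) give
$$Q(u)\le N(T,\delta)\,e^{7\lambda w_\delta}\,e^{-\phi^*(u)}.$$
So it is enough to make the local width of order $1/\lambda$. The radius in [12] makes the local chaining functional of order $1/(u\lambda)$.

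**Corollary.** *If $X$ is subgaussian and $f$ is convex and $1$-Lipschitz, then*
$$\mathbf P\big(f(X)\ge\mathbf Ef(7G)+x\big)\le e^{-x^2/2},\qquad x\ge0.$$

**Proof.** The function $f$ is an increasing limit of finite maxima of functions $\langle t,\cdot\rangle+a(t)$ with $|t|\le1$. Apply (2) to $(\lambda T,\lambda a)$, and then (5). This gives $\log\mathbf Ee^{\lambda f(X)}\le\lambda\mathbf Ef(7G)+\lambda^2/2$. Take $\lambda=x$. $\square$

The next theorem shows that the Wills functional is the correct factor.

**Theorem 3.** *Let $T$ be a finite subset of the unit sphere, and let $u>0$ satisfy $u\ge7w(T)$. Then (3) holds.*

**Proof.** The upper bound is (14) with $\lambda=u$. For the lower bound put
$$h(y)=\max_{t\in T}\langle t,y\rangle,\qquad F(\lambda)=W(\lambda T)=\mathbf Ee^{\lambda h(G)-\lambda^2/2}.$$

**Step 1. A measure on $\{h\ge u\}$.** Let $0<\lambda\le u/\sqrt2$ and $c=\lambda/u$. For $y\in\mathbb R^d$, let $t=t(y)$ be the first maximizer in $h(y)$, and put
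$$z=y-\lambda t,\qquad\delta=\langle z,t\rangle=h(y)-\lambda,\qquad x(y)=ut+c(z-\delta t).$$
Then $\langle t,x(y)\rangle=u$. Let $\mu$ be the image under $x(\cdot)$ of the measure
$$(2\pi)^{-d/2}\exp\big(-(u^2+|z|^2+\delta^2)/2\big)\,dy.$$

Fix $\theta$, and put $v=\theta-ut$ and $r=\langle v,t\rangle$. Since $y-c\theta=z-cv$, expanding the squares gives
$$\langle\theta,x(y)\rangle-\frac{|\theta|^2+u^2+|z|^2+\delta^2}2=-\frac{|y-c\theta|^2}2-\frac{(1-c^2)|v|^2+2cr\delta+\delta^2}2.$$
The last numerator is at least $(cr+\delta)^2$, because $1-c^2\ge c^2$ and $|v|\ge|r|$. Integrating in $y$ shows that $\mu$ satisfies the hypothesis of Lemma 4.

The measure $(2\pi)^{-d/2}e^{-|z|^2/2}dy$ equals $e^{\lambda h-\lambda^2/2}d\gamma$. Its mass is $F(\lambda)$, and the integral of $\delta^2$ against it is $F(\lambda)+F''(\lambda)$. By Jensen's inequality,
$$\mu(\mathbb R^d)\ge e^{-u^2/2}F(\lambda)\exp\Big(-\frac12-\frac{F''(\lambda)}{2F(\lambda)}\Big).\tag{15}$$

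**Step 2. Choice of $\lambda$.** Put $A(\lambda)=\log(F(\lambda)/F(u/4))$, a nondecreasing function. We claim that some $\lambda\in[u/4,u/\sqrt2]$ satisfies
$$F''/F=A''+(A')^2\le2A+1.\tag{16}$$
Suppose not. Then $A$ cannot vanish on a subinterval, so $A>0$ to the right of $u/4$. Also
$$\big(e^{2A}((A')^2-2A)\big)'=2A'e^{2A}\big(A''+(A')^2-2A-1\big)\ge0.$$
Hence $(A')^2\ge2A$, that is, $(\sqrt{2A})'\ge1$. It follows that
$$A(u/\sqrt2)\ge\tfrac12\big(1/\sqrt2-1/4\big)^2u^2>0.104\,u^2.$$
But (5) and $F(u/4)\ge1$ give $A(u/\sqrt2)\le uw(T)/\sqrt2<0.102\,u^2$. This proves the claim.

For this $\lambda$, (15) and (16) give $\mu(\mathbb R^d)\ge e^{-1}F(u/4)e^{-u^2/2}$. Lemma 4 provides a subgaussian vector with $Q(u)\ge\mu(\mathbb R^d)/8$, and $8e<22$. $\square$

By (5), the factor in (14) can be exchanged for a shift of the level by $7w(T)$. A different argument gives the best constant in this shift and allows any modulus of smoothness.

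**Theorem 4.** *Let $T$ be finite and $X\in B(\Phi)$, with $\Phi$ convex and differentiable. Suppose that $\omega:\mathbb R^d\to[0,\infty)$ satisfies $\omega(0)=0$ and*
$$\Phi(s+\theta)\le\Phi(s)+\langle\nabla\Phi(s),\theta\rangle+\omega(\theta)\quad\text{for all }s,\theta.$$
*Put $w_\omega(T)=\sup_{U\in B(\omega)}\mathbf E\max_{t\in T}\langle t,U\rangle$. Then*
$$\mathbf E\max_{t\in T}e^{\xi(t)-\Phi(t)}\le e^{w_\omega(T)},\qquad Q(u+w_\omega(T))\le e^{-\phi^*(u)}.\tag{17}$$
*If $\Phi$ is smooth, $w_\omega(T)$ may be replaced by $K_*w(T)$. In particular, (4) holds for all subgaussian $X$ and finite $T$, and no constant smaller than $K_*$ has this property.*

**Proof. Step 1. A small set.** Again let $h(y)=\max_t\langle t,y\rangle$. Let $\mathcal K$ be the set of positive measures $\mu$ with $\int e^{\langle\theta,y\rangle}d\mu\le e^{\omega(\theta)}$ for all $\theta$. Their masses are at most one, and $\int e^{c|y|}d\mu$ is bounded on $\mathcal K$ for each $c$. So $\mathcal K$ is weakly compact, and the maximum
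$$\kappa(\varepsilon)=\max_{\mu\in\mathcal K}\int e^{\varepsilon h}\,d\mu$$
is attained at some $\mu_\varepsilon$. Since $\delta_0\in\mathcal K$,
$$1\le\kappa(\varepsilon)\le\mu_\varepsilon(\mathbb R^d)+\varepsilon\int h\,d\mu_\varepsilon+O(\varepsilon^2).$$
Thus every limit point of $\mu_\varepsilon$ as $\varepsilon\downarrow0$ is a probability measure in $\mathcal K$. Consequently
$$\kappa(\varepsilon)\le1+\varepsilon w_\omega(T)+o(\varepsilon).\tag{18}$$

**Step 2. Iteration.** Put $L(\theta)=\langle\theta,X\rangle-\Phi(\theta)$, fix $n$, and define
$$F_k=\sup_{\theta_0\in\mathbb R^d}\mathbf E\max_{t\in T}e^{L(\theta_0+kt/n)}.$$
Then $F_0\le1$. We show by induction that $F_{k+1}\le\kappa(1/n)F_k$.

Fix $\theta_0$. Let $\tau$ maximize $L(\theta_0+(k+1)t/n)$ over $T$, and put $s=\theta_0+k\tau/n$ and $U=X-\nabla\Phi(s)$. The assumptions on $\Phi$ give
$$L(s)+\langle\theta,U\rangle-\omega(\theta)\le L(s+\theta)\le L(s)+\langle\theta,U\rangle.$$
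For nonrandom $\theta$ we have $\mathbf Ee^{L(s+\theta)}\le F_k$. By the left inequality, the measure $\mu(\cdot)=F_k^{-1}\mathbf E[e^{L(s)};\,U\in\cdot\,]$ belongs to $\mathcal K$. By the right inequality,
$$\mathbf Ee^{L(s+\tau/n)}\le F_k\int e^{h/n}\,d\mu\le\kappa(1/n)F_k.$$

So $F_n\le\kappa(1/n)^n$. Letting $n\to\infty$ and using (18) gives the first part of (17). Applying it to $\lambda T$ and using Markov's inequality gives the second.

**Step 3. The constant.** A smooth $\Phi$ is differentiable and admits $\omega(\theta)=|\theta|^2/2$. For this $\omega$ we have $w_\omega(T)\le K_*w(T)$ by definition, and (4) follows.

Conversely, suppose that (4) always holds with a constant $K$. Integrating it gives $\mathbf Eh(X)\le Kw(T)+\sigma\sqrt{\pi/2}$. Apply this to $T^n\subset\mathbb R^{dn}$ and $n$ independent copies of $X$:
$$n\,\mathbf Eh(X)\le Knw(T)+\sigma\sqrt{\pi n/2}.$$
Dividing by $n$ and letting $n\to\infty$ shows that $K\ge K_*$. $\square$

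## 4. Exponential bounds for sums and martingales

Let $\xi_i$ be independent copies of $\xi$. In the notation of [12], put
$$Q_n(u)=\mathbf P\Big(\max_{t\in T}n^{-1/2}\sum_{i=1}^n\xi_i(t)\ge u\Big),\qquad Q_\infty=\sup_nQ_n,$$
$$\phi_n(\lambda)=n\phi(\lambda/\sqrt n),\qquad\zeta=\sup_n\phi_n.$$

**Theorem 5.** *Let $T$ be finite and $\lambda>0$.*

**A.** *If $X\in B(\Phi)$ with $\Phi$ smooth, then for all $n$ and $u$,*
$$Q_n(u)\le W(7\lambda T)\,e^{\phi_n(\lambda)-\lambda u},$$
$$Q_n(u+K_*w(T))\le e^{-\phi_n^*(u)},\qquad Q_\infty(u+K_*w(T))\le e^{-\zeta^*(u)}.$$

**B.** *Let $X_1,\dots,X_n$ be adapted to a filtration $(\mathcal F_i)$. Let $\Phi_i$ be continuous $\mathcal F_{i-1}$-measurable random functions such that, for each $\theta$,*
$$\mathbf E\big(e^{\langle\theta,X_i\rangle}\mid\mathcal F_{i-1}\big)\le e^{\Phi_i(\theta)}.$$
*Put $S_k=\sum_{i\le k}X_i$ and $\Psi_k=\sum_{i\le k}\Phi_i$. If every $-\Psi_k$ is almost surely semiconvex, then for all $x$,*
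$$\mathbf P\big(\exists\,k\le n,\ t\in T:\ \lambda\langle t,S_k\rangle\ge\Psi_k(\lambda t)+x\big)\le W(7\lambda T)\,e^{-x}.$$

**Proof.** In part A, the normalized sum belongs to $B(\Phi_n)$ with $\Phi_n(\theta)=n\Phi(\theta/\sqrt n)$. This function is smooth, so Theorems 2 and 4 apply.

In part B we use the method of mixtures [16]. Take the measure $m$ of Theorem 1 for the set $\lambda T$ and $a=0$. Then $\int e^{\langle\theta,S_k\rangle-\Psi_k(\theta)}m(d\theta)$ is a nonnegative supermartingale with initial value $W(7\lambda T)$. By (8), it reaches $e^x$ on the event in question. Ville's maximal inequality completes the proof. $\square$

In part B each point $t$ keeps its own random compensator. This is possible because $m$ does not depend on $L$.

## 5. Examples

**A. Hölder fields.** Let $T=\{t(x):x\in[0,1]^k\}$ lie on the unit sphere of a Hilbert space, with $|t(x)-t(y)|^2\asymp|x-y|^\alpha$ and $0<\alpha\le2$. The constants in this example depend on $T$.

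For $\lambda\ge1$ we have $N(T,1/\lambda)\le C\lambda^{2k/\alpha}$, and Dudley's bound gives $w_{1/\lambda}\le C/\lambda$. Thus $W(\lambda T)\le C\lambda^{2k/\alpha}$. For the reverse inequality, let $\pi$ be uniform on a grid of mesh $\lambda^{-2/\alpha}$. Then $H_\lambda\le C\lambda^{-2k/\alpha}$, and Lemmas 1 and 2 give $W(\lambda T)\ge c\lambda^{2k/\alpha}$.

By Theorem 3, the supremum over separable jointly subgaussian fields on $T$ satisfies
$$\sup Q(u)\asymp u^{2k/\alpha}e^{-u^2/2},\qquad u\to\infty.$$
The Pickands order for stationary Gaussian fields is $u^{2k/\alpha-1}e^{-u^2/2}$ [14]. So the worst jointly subgaussian field loses exactly one power of $u$, as a single subgaussian variable already does.

**B. Bounded martingale differences.** Let the coordinates of $X$ be martingale differences with values in $[-1,1]$. Then $X\in B(\Phi)$ for $\Phi(\theta)=\sum_i\log\cosh\theta_i$. Theorem 4 applies with $\omega(\theta)=\sum_i\min(\theta_i^2/2,\,2|\theta_i|)$. Every vector in $B(\omega)$ is subgaussian and has coordinates in $[-2,2]$.

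Let $b(T)=\mathbf E\max_T\sum_i\epsilon_it_i$, with independent signs $\epsilon_i$. The Bednorz–Latała theorem [2] gives $T\subset T_1+T_2$ with $\sup_{T_1}\|t\|_1+w(T_2)\le Cb(T)$. Hence $w_\omega(T)\le C'b(T)$ with $C'$ absolute, and
$$Q(u+C'b(T))\le e^{-\phi^*(u)},\qquad\phi(\lambda)=\max_{t\in T}\sum_i\log\cosh(\lambda t_i).$$
For independent signs this follows from [1].

**C. Smoothness cannot be omitted.** Let $v\ge2$, $\delta=v^{-2/3}$ and $N=\lceil e^{2v^2\delta}\rceil$. With orthonormal $e_0,\dots,e_N$, put $T=\{e_0+\delta e_j:1\le j\le N\}$. Then $w(T)\le\delta\sqrt{2\log N}\le\sqrt6$.

Let $\mu$ be $e^{-v^2}$ times the uniform law on the points $v(e_0+e_j)$. At these points $\langle\theta,x\rangle\le|\theta|^2/2+v^2$, so Lemma 4 yields a subgaussian $X$. For this vector,
$$Q(v+v\delta)=p:=e^{-v^2}/8.$$
Take for $\Phi$ the cumulant function of $X$. Then
$$e^{\phi(2v)}\le1+pe^{2v^2}\big(1+e^{2v^2\delta}/N\big)\le3pe^{2v^2},$$
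and therefore
$$e^{-\phi^*(v+v\delta/2)}\le3pe^{-v^2\delta}<Q(v+v\delta).$$
The required shift exceeds $v\delta/2=v^{1/3}/2$, although $w(T)$ stays bounded. So without smoothness, no fixed multiple of $w(T)$ restores the exponent of the natural function, even for subgaussian $X$.

**D. The dilation in Theorem 1 cannot be less than 2.** Let $T=\{0,r\}\subset\mathbb R$ with $r\ge5$, and let $a=0$. Apply (8) to $-\theta^2/2$ and to $-(\theta-r)^2/2$, and add:
$$2\le\int e^{-\theta^2/2}\big(1+e^{r\theta-r^2/2}\big)\,m(d\theta).$$
The integrand is symmetric about $r/2$. It is at most $1+e^{r-r^2/2}$ for $\theta\le1$, and it is less than one on $[1,2]$ and on $[2,r/2]$. Hence $m(\mathbb R)\ge2-2e^{r-r^2/2}$.

On the other hand, $W(KT)=2-2\,\mathbf P(G>Kr/2)$. If $m(\mathbb R)\le W(KT)$ for all large $r$, then $K\ge2$.
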